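\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newcommand{\K}{\mathbb K}\newcommand{\C}{\mathbb C}\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}
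\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\rk}{rk}\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\codim}{codim}

\title{On Lur'e equations and palindromic pencils\\ without controllability or regularity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bankmann and Voigt characterized solvability of the Lur'e equation of a regular implicit difference equation by nonnegativity of the Popov function and a deflating subspace of a palindromic pencil. They assumed I-controllability and controllability at the point one, and asked whether the latter can be dropped. We show that it cannot simply be omitted: for every regular system that has an input and is not controllable at one, their criterion fails for some cost functional. We then add two conditions on the equilibria, both redundant in their setting, and obtain a criterion for the same pencil that is valid for all real or complex systems, including non-regular and rectangular ones. Their conditions on the state and input components of the subspace are replaced by a weaker eigenvector test. Finally, for explicit difference equations with a solvable Lur'e equation, we determine all Jordan structures that the zeros of a solution can have on a set which is disjoint from its reflection in the unit circle (and closed under conjugation, for real data). This also needs no controllability.
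\end{abstract}

\section{Introduction}

The subject of this article is the matrix equation behind the minimization of
\[
 \sum_{j=0}^\infty v_j^*Mv_j,\qquad
 v_j=\begin{pmatrix}x_j\\u_j\end{pmatrix},\qquad
 M=M^*=\begin{bmatrix}Q&S\\S^*&R\end{bmatrix},
\]
along the trajectories of an implicit difference equation
\begin{equation}\label{eq:ide}
 Ex_{j+1}=Ax_j+Bu_j,\qquad j\ge0 .
\end{equation}
Here $E,A\in\K^{l\times n}$ and $B\in\K^{l\times m}$ are arbitrary, and $\K\in\{\R,\C\}$. The system is \emph{regular} if $l=n$ and $\det(zE-A)\not\equiv0$. Throughout we write
\[
 F=\begin{bmatrix}E&0\end{bmatrix},\qquad G=\begin{bmatrix}A&B\end{bmatrix},\qquad
 \Delta=G-F,\qquad \cN=\ker\Delta ,
\]
so that $\cN$ is the space of equilibria. Let $\cV$ be the system space, in which the trajectories take their values, and let $q$ be the normal rank of the Popov function $\Phi$ (see Section~\ref{sec:inertia}). The \emph{Lur'e equation} asks for $X=X^*\in\K^{l\times l}$ and $\Lambda=\begin{bmatrix}K&L\end{bmatrix}\in\K^{q\times(n+m)}$ with
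\begin{equation}\label{eq:lure}
 \cM(X):=M+G^*XG-F^*XF\;=_{\cV}\;\Lambda^*\Lambda ,
\end{equation}
where $=_\cV$ means equality of the Hermitian forms on $\cV$. The associated palindromic pencil is
\begin{equation}\label{eq:pencil}
 P(z)=z\cA^*-\cA=\begin{bmatrix}0&zF-G\\ zG^*-F^*&(z-1)M\end{bmatrix},\qquad
 \cA=\begin{bmatrix}0&G\\F^*&M\end{bmatrix}.
\end{equation}
Its symmetry makes it suitable for structure-preserving algorithms \cite{BMMX}.

In continuous time, solutions of Lur'e equations were related to deflating subspaces of even pencils by Reis \cite{Reis}, and for regular descriptor systems by Reis, Rendel and Voigt \cite{RRV}. Br\"ull \cite{Bruell} treats Lur'e equations in a behavioral setting. The discrete-time result is due to Bankmann and Voigt \cite[Theorem~6.11]{BV}. It assumes that the system is regular, I-controllable (every value of $Ex_0$ is consistent), and controllable at one ($\rk\Delta=n$). It then states that \eqref{eq:lure} is solvable if and only if $\Phi\succeq0$ on the unit circle and there is a subspace $\cY$ such that
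\begin{enumerate}[label=(B\arabic*),itemsep=0pt]
 \item the projection $\cS$ of $\cY$ onto the $(x,u)$-components satisfies $\dim\Delta\cS=\dim F\cV$;
 \item $\dim\cY=n+m$ and $\cY$ is $(\cA^*-\cA)$-neutral;
 \item $\cS=\cV$;
 \item $\cY$ is deflating, in the sense that $\dim(\cA\cY+\cA^*\cY)\le n+q$.
\end{enumerate}
Whether controllability at one can be dispensed with is posed as an open question in \cite[Section~8]{BV}. The assumption excludes, for instance, every model with a constant disturbance or reference state. Some of the assumptions can be avoided by changing the pencil. A projection of $E$ enforces I-controllability \cite[Proposition~6.8]{BV}. A non-palindromic pencil needs no assumption at one \cite[Theorem~6.14]{BV}. Multiplying $A$ and $B$ by a unimodular number moves the exceptional point, but in general destroys real data.

A related question is which zeros, or closed-loop eigenvalues, the solutions can have. For Riccati equations of controllable systems, the classical correspondence with invariant subspaces gives the answer \cite{LR}. For weaker controllability assumptions see \cite{Scherer,CW}, and for families of solutions in the presence of reciprocal eigenvalues see \cite{AF}. Singular Popov functions lead to the generalized Riccati equation studied in \cite{SS,FN}.

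Our aim is a theory for the unmodified pencil \eqref{eq:pencil} with no assumption on the system. After the preliminaries in Section~\ref{sec:prelim}, we compute in Section~\ref{sec:inertia} the inertia of $\cA$ on certain neutral subspaces. Section~\ref{sec:lure} contains the main result, Theorem~\ref{thm:main}. For regular systems it says that \eqref{eq:lure} is solvable if and only if the following hold:
\begin{itemize}[itemsep=0pt]
 \item $\Phi\succeq0$ at one generic point of the unit circle;
 \item $M$ is positive semi-definite of rank at most $q$ on $\cN$;
 \item some subspace with (B2) and (B4) contains $\{0\}\times\cN$, but contains no vector $(w,0)\neq0$ such that $w^*\begin{bmatrix}\lambda E-A&B\end{bmatrix}=0$ for some $\lambda\in\C$.
\end{itemize}
The system space does not appear in these conditions. Theorem~\ref{thm:sharp} shows that, for systems with an input, the original criterion breaks down as soon as controllability at one fails. Together the two theorems settle the question from \cite{BV}. In Section~\ref{sec:zeros} we assume that $E=I_n$ and that \eqref{eq:lure} is solvable, and we give necessary and sufficient inequalities for prescribing the Jordan structure of the zeros at one point of each pair $\{\lambda,1/\bar\lambda\}$ with $|\lambda|\ne1$. Arbitrary uncontrollable modes and singular Popov functions are allowed.

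\section{Mathematical Preliminaries}\label{sec:prelim}

Real subspaces are complexified whenever complex scalars occur. The symbol $\perp$ refers to the Euclidean inner product. A subspace is \emph{$\Omega$-neutral} if $y'^*\Omega y=0$ for all its elements $y,y'$.

\subsection{Matrix Pencils}

Let $zP_1-P_0$ be a pencil and let $\kappa$ be its \emph{nullity}, that is, the number of columns minus the normal rank. The \emph{image} of a subspace $\cS$ is $\cT=P_1\cS+P_0\cS$. Following \cite{VD}, we call $\cS$ \emph{reducing} if $\dim\cS-\dim\cT=\kappa$.

\begin{lemma}\label{lem:red}
Every subspace satisfies $\dim\cS-\dim\cT\le\kappa$. If $\cS$ is reducing and $\dim\ker(\lambda P_1-P_0)=\kappa$, then $\ker(\lambda P_1-P_0)\subseteq\cS$ and $(\lambda P_1-P_0)\cS=\cT$.
\end{lemma}
\begin{proof}
For every $\lambda$ with $\dim\ker(\lambda P_1-P_0)=\kappa$ we have
\[
 \dim\cS-\dim\cT\le\dim\cS-\dim(\lambda P_1-P_0)\cS=\dim\big(\cS\cap\ker(\lambda P_1-P_0)\big)\le\kappa.\qedhere
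\]
\end{proof}

The Kronecker canonical form consists of $\kappa$ wide blocks, of Jordan blocks for eigenvalues $\lambda\in\C\cup\{\infty\}$, and of tall blocks. Let $\cR_-$ be the part of the domain belonging to the wide blocks, and $\cR_+$ the part belonging to the wide and the Jordan blocks. The regular part of the pencil acts on
\[
 \cH=\cR_+/\cR_-=\bigoplus_\lambda\cH_\lambda .
\]
On $\cH_\lambda$ it has the form $(z-\lambda)I-t$, or $zt-I$ if $\lambda=\infty$, with a nilpotent map $t$.

\begin{theorem}[\cite{VD}]\label{thm:vd}
The reducing subspaces are exactly the $\cS$ with $\cR_-\subseteq\cS\subseteq\cR_+$ and $\cS/\cR_-=\bigoplus_\lambda\cL_\lambda$ for $t$-invariant subspaces $\cL_\lambda\subseteq\cH_\lambda$.
\end{theorem}

We call the $\cL_\lambda$ the \emph{components} of $\cS$. The restricted pencil from $\cS$ to $\cT$ is the direct sum of the wide blocks and the regular part restricted to the components.

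\subsection{System Space}

Let $\rho$ be the normal rank of $zF-G$, and put
\[
 r=n+m-\rho,\qquad p=l-\rho,\qquad d=\rho-\rk\Delta .
\]
Then $\dim\cN=r+d$ and $\dim\ker\Delta^*=p+d$. For regular systems we have $l=\rho=n$, $r=m$ and $p=0$, and controllability at one means $d=0$.

Equation \eqref{eq:ide} reads $Fv_{j+1}=Gv_j$. The \emph{system space} $\cV\subseteq\K^{n+m}$ is the set of all values of its trajectories. By shift invariance it is the set of all initial values $v_0$. Hence it is the largest subspace with $G\cV\subseteq F\cV$.

\begin{lemma}\label{lem:hautus}
The space $\cV$ is reducing for $zF-G$ and contains $\ker(\lambda F-G)$ for all $\lambda\in\C$. For a reducing subspace $\cS$ with image $\cT$, consider the condition
\begin{equation}\label{eq:hautus}
 \dim\{w\in\cT^\perp : w^*(\lambda F-G)=0\}\le p\qquad\text{for all }\lambda\in\C .
\end{equation}
It holds for $\cS=\cV$, and it implies $\cV\subseteq\cS$.
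\end{lemma}
\begin{proof}
If $(\lambda F-G)v\in F\cV$, then $\cV'=\cV+\operatorname{span}\{v\}$ satisfies $G\cV'\subseteq F\cV'$. Thus
\begin{equation}\label{eq:inj}
 (\lambda F-G)v\in F\cV\quad\Longrightarrow\quad v\in\cV .
\end{equation}
In particular $\ker(\lambda F-G)\subseteq\cV$. For large $|\lambda|$ this kernel has dimension $r$, and $\lambda F-G$ maps $\cV$ onto $F\cV$. So $\dim\cV-\dim F\cV=r$, and $\cV$ is reducing.

For reducing $\cS$, let $\bar F,\bar G:\C^{n+m}/\cS\to\C^l/\cT$ be the induced maps. The dimension of the target exceeds that of the domain by $p$. Hence \eqref{eq:hautus} says that $\lambda\bar F-\bar G$ is injective for all $\lambda\in\C$. For $\cS=\cV$ this is \eqref{eq:inj}. In general, the image $\bar\cV$ of $\cV$ in $\C^{n+m}/\cS$ satisfies $\bar G\bar\cV\subseteq\bar F\bar\cV$. So $\bar G=\bar FT$ on $\bar\cV$ for a linear map $T:\bar\cV\to\bar\cV$. An eigenvector of $T$ contradicts injectivity. Therefore \eqref{eq:hautus} forces $\bar\cV=0$.
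\end{proof}

\subsection{Hermitian Forms}

The \emph{indices} $(i_+,i_-)$ of a Hermitian form are its numbers of positive and negative squares. We use two standard facts; see \cite{GLR} for background.
\begin{enumerate}[label=(I\arabic*),itemsep=0pt]
 \item If $\rk C=s$ and $M_0$ has indices $(i_+,i_-)$ on $\ker C$, then $\left[\begin{smallmatrix}0&C\\C^*&M_0\end{smallmatrix}\right]$ has indices $(s+i_+,s+i_-)$.
 \item If a nondegenerate form with indices $(i_+,i_-)$ has a neutral subspace of dimension $s$, then $s\le\min\{i_+,i_-\}$, and the form has indices $(i_+-s,i_--s)$ on the orthogonal companion of that subspace.
\end{enumerate}

The next lemma adds a rank bound to the non-strict projection lemma of Meijer et al.\ \cite{Meijer}. The proof glues Gram factors, as is usual in positive semi-definite matrix completion.

\begin{lemma}\label{lem:compl}
Let $\cS\subseteq\K^N$ be a subspace, let $M_0\in\K^{N\times N}$ be Hermitian, and put $\cS_i=\cS\cap\ker C_i$ for matrices $C_1,C_2$ over $\K$. Suppose that
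\begin{enumerate}[label=(\alph*),itemsep=0pt]
 \item $M_0$ is positive semi-definite of rank at most $q$ on $\cS_1$ and on $\cS_2$;
 \item $M_0v\perp\cS$ for every $v\in\cS_1\cap\cS_2$ with $v^*M_0v=0$.
\end{enumerate}
Then there are a matrix $\Xi$ over $\K$ and $\Lambda\in\K^{q\times N}$ with $M_0+C_2^*\Xi C_1+C_1^*\Xi^*C_2=_\cS\Lambda^*\Lambda$.
\end{lemma}
\begin{proof}
Put $\cS_0=\cS_1\cap\cS_2$. Write $\cS_i=\cS_0\oplus\cS_i'$ for $i=1,2$, and $\cS=\cS_0\oplus\cS_1'\oplus\cS_2'\oplus\cS_3'$. After passing to an adapted basis we may assume that $\cS=\K^N$ and that these are coordinate subspaces.

By (a) there are linear maps $\Lambda_i:\cS_i\to\K^q$ with $v^*M_0v=\|\Lambda_iv\|^2$ on $\cS_i$. Their restrictions to $\cS_0$ have the same Gram matrix. After multiplying $\Lambda_2$ by a unitary matrix over $\K$ they agree on $\cS_0$, and so they define a map $\Lambda$ on $\cS_1+\cS_2$. Let $s$ be a basis vector of $\cS_3'$. By (b), the functional $v\mapsto s^*M_0v$ vanishes on $\cS_0\cap\ker\Lambda$. On $\cS_0$ it therefore equals $v\mapsto g^*\Lambda v$ for some $g\in\K^q$, and we set $\Lambda s=g$. Now
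\[
 \Lambda^*\Lambda-M_0=\begin{bmatrix}0&0&0&0\\0&0&D_{12}&D_{13}\\0&D_{12}^*&0&D_{23}\\0&D_{13}^*&D_{23}^*&D_{33}\end{bmatrix}=\Theta+\Theta^*,\qquad
 \Theta=\begin{bmatrix}0&0&0&0\\0&0&D_{12}&D_{13}\\0&0&0&0\\0&0&D_{23}^*&\frac12D_{33}\end{bmatrix}.
\]
Since $\ker C_1\subseteq\ker\Theta$ and $\ker C_2\subseteq\ker\Theta^*$, we have $\Theta=C_2^*\Xi C_1$ for $\Xi=(C_2^+)^*\Theta C_1^+$, where $^+$ denotes the Moore--Penrose inverse.
\end{proof}

\section{Inertia of the Palindromic Pencil}\label{sec:inertia}

Let the $r$ columns of $N(z)$ be a basis of $\ker(zF-G)$ over $\K(z)$. The \emph{Popov function} is
\[
 \Phi(z)=N(1/\bar z)^*MN(z).
\]
Its normal rank $q$ does not depend on the basis. For regular systems, $N(z)=\left[\begin{smallmatrix}(zE-A)^{-1}B\\I_m\end{smallmatrix}\right]$ gives the function used in \cite{BV}. We call $\zeta$ \emph{generic} if $|\zeta|=1$, $\zeta\ne1$, the matrix $N(\zeta)$ is defined and is a basis matrix of $\ker(\zeta F-G)$, and $\rk\Phi(\zeta)=q$. All but finitely many points of the unit circle are generic. Put
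\[
 \Omega=P(1)=\begin{bmatrix}0&-\Delta\\ \Delta^*&0\end{bmatrix},\qquad H=\frac{P(\zeta)}{\zeta-1}.
\]

\begin{lemma}\label{lem:H}
The pencil $P$ has nullity $\kappa=p+r-q$. For generic $\zeta$, the matrix $H$ is Hermitian and $\dim\ker H=\kappa$. If also $\Phi(\zeta)\succeq0$, then $H$ has indices $(\rho+q,\rho)$.
\end{lemma}
\begin{proof}
We have $H=\left[\begin{smallmatrix}0&C\\C^*&M\end{smallmatrix}\right]$ with $C=(\zeta F-G)/(\zeta-1)$. Here $\rk C=\rho$, and $\Phi(\zeta)$ represents $M$ on $\ker C$. Now (I1) gives the indices and $\rk P(\zeta)=2\rho+q$. As there are infinitely many generic points, this is the normal rank of $P$. The size of $P$ is $l+n+m=2\rho+p+r$.
\end{proof}

We write vectors as $y=(\mu,v)$ with $\mu\in\K^l$ and $v\in\K^{n+m}$. The \emph{projection} of a subspace is the set of its $v$-components. Direct multiplication gives
\begin{equation}\label{eq:id}
 y'^*\cA y=\mu'^*Gv+v'^*F^*\mu+v'^*Mv,\qquad \cM(X)=\Delta^*XG+F^*X\Delta+M .
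\end{equation}

\begin{definition}[Admissible subspace]\label{def:adm}
Let $\cY\subseteq\K^l\times\K^{n+m}$ be a subspace and put $\cY_0=\{w:(w,0)\in\cY\}$. We call $\cY$ \emph{admissible} if
\begin{enumerate}[label=(\roman*),itemsep=0pt]
 \item $\dim\cY=l+r$ and $\cY$ is $\Omega$-neutral;
 \item $\dim(\cA\cY+\cA^*\cY)\le\rho+q$;
 \item $\{0\}\times\cN\subseteq\cY$;
 \item $\dim\{w\in\cY_0:w^*(\lambda F-G)=0\}\le p$ for all $\lambda\in\C$.
\end{enumerate}
\end{definition}

For regular systems, (i) and (ii) are (B2) and (B4). By Lemmas~\ref{lem:red} and~\ref{lem:H}, a subspace of dimension $l+r$ satisfies (ii) if and only if it is reducing for $P$. Condition (iv) is a test of Hautus type. The use of controllability to show that an invariant subspace is a graph is classical for Riccati equations \cite{LR}; see also \cite{Reis,RRV}.

\begin{lemma}\label{lem:h}
Let $\cY$ be admissible and put $\hat\cY=\cY+\ker\Omega$. Let $W$ be a basis matrix of a complement of $\cY_0\cap\ker\Delta^*$ in $\ker\Delta^*$.
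\begin{enumerate}[label=(\alph*),itemsep=0pt]
 \item The matrix $W$ has $d$ columns, $\hat\cY=\cY\oplus(\im W\times\{0\})$, and $\hat\cY=(\Omega\cY)^\perp$.
 \item Suppose that $\Phi(\zeta)\succeq0$ at a generic $\zeta$. Then $h(y',y)=y'^*\cA y$ is a Hermitian form on $\hat\cY$ with indices $(q+d,d)$, and its radical $\cJ$ is contained in $\cY$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The space $\ker\Omega=\ker\Delta^*\times\cN$ has dimension $p+r+2d$. Condition (iii) gives the direct sum. By (iv) at $\lambda=1$, the matrix $W$ has at least $d$ columns, so $\dim\hat\cY\ge l+r+d$. On the other hand $\hat\cY$ is $\Omega$-neutral, that is, $\Omega\hat\cY\subseteq\hat\cY^\perp$. Hence
\begin{equation}\label{eq:dim}
 \dim\hat\cY-(p+r+2d)\le l+\rho+r-\dim\hat\cY ,
\end{equation}
which means $\dim\hat\cY\le l+r+d$. So equality holds throughout, and $\Omega\cY=\Omega\hat\cY=\hat\cY^\perp$.

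(b) By neutrality, $\cA$ and $\cA^*$ define the same form on $\hat\cY$. Thus $h(y',y)=y'^*Hy$. Since $\cY$ is reducing, Lemma~\ref{lem:red} gives $\ker H\subseteq\cY$ and $\Omega\cY\subseteq\cA\cY+\cA^*\cY=H\cY$. Let $y$ be any vector with $Hy\perp\hat\cY$. By (a), $Hy\in\Omega\cY\subseteq H\cY$, so $y\in\cY+\ker H=\cY$. Therefore the $H$-orthogonal companion of $\hat\cY$ lies in $\cY$, and it equals $\cJ$.

Modulo $\ker H$, the space $\cJ$ is neutral, its companion is $\hat\cY$, and its dimension is $\codim\hat\cY=\rho-d$. Lemma~\ref{lem:H} and (I2) give the indices $(q+d,d)$.
\end{proof}

\section{Lur'e Equations}\label{sec:lure}

\subsection{Solvability}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $E,A\in\K^{l\times n}$, $B\in\K^{l\times m}$ and $M=M^*\in\K^{(n+m)\times(n+m)}$ be arbitrary. The following statements are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
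 \item The Lur'e equation \eqref{eq:lure} has a solution over $\K$.
 \item For every $\zeta$ with $|\zeta|=1$, the matrix $M$ is positive semi-definite of rank at most $q$ on $\ker(\zeta F-G)$, and there is an admissible subspace with projection $\cV$.
 \item We have $\Phi(\zeta)\succeq0$ at one generic $\zeta$, the matrix $M$ is positive semi-definite of rank at most $q$ on $\cN$, and there is an admissible subspace.
\end{enumerate}
If they hold and $\cY$ is any admissible subspace, then its projection $\cS$ contains $\cV$, and there are $X=X^*$ and $\Lambda\in\K^{q\times(n+m)}$ with
\begin{equation}\label{eq:recover}
 \cM(X)=_\cS\Lambda^*\Lambda,\qquad \mu-X\Delta v\perp\Delta\cS\quad\text{for all }(\mu,v)\in\cY .
\end{equation}
\end{theorem}

\begin{proof}
Assume (a). The space $\ker(\zeta F-G)$ lies in $\cV$, and for $|\zeta|=1$ the forms $M$ and $\cM(X)$ agree on it. This gives the first part of (b). Put
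\begin{equation}\label{eq:YX}
 \cY_X=\{(X\Delta v+w,\,v): v\in\cV,\ w\in(F\cV)^\perp\}.
\end{equation}
By Lemma~\ref{lem:hautus}, this space has dimension $l+r$ and satisfies (iii) and (iv). Since $G\cV\subseteq F\cV$, the identities \eqref{eq:id} give
\[
 y'^*\cA y=v'^*\cM(X)v=(\Lambda v')^*\Lambda v\qquad\text{for }y,y'\in\cY_X .
\]
This form is Hermitian, so (i) holds. The vectors $y'\in\cY_X$ with $\Lambda v'=0$ form a space of dimension at least $l+r-q$, and they are orthogonal to $\cA\cY_X+\cA^*\cY_X$. Hence the latter space has dimension at most $(l+n+m)-(l+r-q)=\rho+q$. This proves (b). Clearly (b) implies (c).

Now assume (c). Let $\cY$ be admissible with projection $\cS$, and let $\hat\cY$, $W$, $h$ and $\cJ$ be as in Lemma~\ref{lem:h}. We prove $\cV\subseteq\cS$ and \eqref{eq:recover}, which together imply (a).

\emph{Step 1: the projection contains $\cV$.} Put $\cD=\Delta\cS$ and $\cT=F\cS+G\cS=\cD+G\cS$. The space $\cD^\perp\times\{0\}$ is orthogonal to $\Omega\cY$, so it lies in $\hat\cY$. For its elements we have $h\big((w,0),(\mu,v)\big)=w^*Gv$. It is therefore $h$-neutral, and it meets $\cJ$ exactly in $\cT^\perp\times\{0\}$. As $h$ has $d$ negative squares, (I2) on $\hat\cY/\cJ$ gives $\dim\cT-\dim\cD\le d$. By (iii) we have $\cN\subseteq\cS$, and so
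\[
 \dim\cS=\dim\cD+r+d\ge\dim\cT+r .
\]
By Lemma~\ref{lem:red} equality holds, and $\cS$ is reducing for $zF-G$. From $\cJ\subseteq\cY$ we get $\cT^\perp\subseteq\cY_0$. Since $\dim\cY_0=l+r-\dim\cS=l-\dim\cT$, it follows that
\begin{equation}\label{eq:Y0}
 \cY_0=\cT^\perp .
\end{equation}
Thus (iv) is condition \eqref{eq:hautus}, and Lemma~\ref{lem:hautus} yields $\cV\subseteq\cS$.

\emph{Step 2: a Hermitian matrix $X_0$.} Let $\Pi$ be the orthogonal projector onto $\cT$. If $(\mu,v)\in\cY$ and $\Delta v=0$, then $\mu\in\cY_0$ by (iii), so $\Pi\mu=0$. Hence $\Delta v\mapsto\Pi\mu$ is a well-defined linear map on $\cD$. Neutrality and $\cD\subseteq\cT$ give $(\Delta v')^*\Pi\mu=(\Pi\mu')^*\Delta v$ for $y,y'\in\cY$. The map is thus symmetric on $\cD$ and extends to a Hermitian $X_0\in\K^{l\times l}$. By \eqref{eq:Y0} and Lemma~\ref{lem:h}(a), the elements of $\hat\cY$ are uniquely represented as
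\[
 y=(X_0\Delta v+w+Wc,\,v),\qquad v\in\cS,\quad w\in\cT^\perp,\quad c\in\K^d,
\]
and $y\in\cY$ if and only if $c=0$. With $C=W^*F=W^*G$, the identities \eqref{eq:id} give
\begin{equation}\label{eq:hform}
 h(y',y)=v'^*\cM(X_0)v+c'^*Cv+(Cv')^*c .
\end{equation}

\emph{Step 3: the form $\cM(X_0)$ on $\cS_1=\cS\cap\ker C$.} If $c^*C$ vanishes on $\cS$, then $Wc\in\cT^\perp=\cY_0$, so $c=0$. Hence $C$ has rank $d$ on $\cS$. The form \eqref{eq:hform} has indices $(q+d,d)$. By (I1), $\cM(X_0)$ is positive semi-definite of rank $q$ on $\cS_1$.

Let $v\in\cS_1$ satisfy $v^*\cM(X_0)v=0$. Then $v'^*\cM(X_0)v=0$ for all $v'\in\cS_1$. So there is a $c\in\K^d$ with
\[
 v'^*\cM(X_0)v+(Cv')^*c=0\qquad\text{for all }v'\in\cS .
\]
By \eqref{eq:hform} and $Cv=0$, the vector $(X_0\Delta v+Wc,v)$ lies in $\cJ\subseteq\cY$. Hence $c=0$, that is, $\cM(X_0)v\perp\cS$.

\emph{Step 4: correction of $X_0$.} On $\cS\cap\ker\Delta=\cN$, the form $\cM(X_0)$ agrees with $M$. By (c) it is positive semi-definite of rank at most $q$ there. Together with Step~3, this shows that Lemma~\ref{lem:compl} applies to $M_0=\cM(X_0)$, $C_1=C$ and $C_2=\Delta$. Let $\Xi\in\K^{l\times d}$ and $\Lambda$ be as in that lemma, and set
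\[
 X=X_0+\Xi W^*+W\Xi^* .
\]
Then $\cM(X)=\cM(X_0)+\Delta^*\Xi C+C^*\Xi^*\Delta=_\cS\Lambda^*\Lambda$. Finally, $W^*\Delta=0$ implies $\mu-X\Delta v\in\cT^\perp+\im W\subseteq\cD^\perp$ for all $(\mu,v)\in\cY$. This proves \eqref{eq:recover}.
\end{proof}

\begin{remark}\label{rem:recover}
For $d=0$ both conditions on the equilibria are redundant. Indeed, the estimate \eqref{eq:dim} uses only neutrality, so (i) implies $\ker\Omega\subseteq\cY$ and hence (iii). Moreover $\cS_1=\cS$, so $X_0$ is a solution by Step~3, and the condition on $M$ over $\cN$ is not needed.

For $d=0$, Lemma~\ref{lem:red} also gives $\Delta\cV=F\cV$. Hence (B3) implies (B1). Together with neutrality, (B3) implies $\cY_0\subseteq(F\cV)^\perp$, and so (iv) by Lemma~\ref{lem:hautus}. Theorem~\ref{thm:main} therefore contains \cite[Theorem~6.11]{BV} and shows that I-controllability can be deleted there.
\end{remark}

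\subsection{The Role of Controllability at One}

The next result shows that for $d\ge1$ and $r\ge1$ solvability is not determined by the system, the Popov function and the congruence class of the pencil. This remains so if we only allow congruences that fix the vectors $(w,0)$ and preserve the $v$-components.

\begin{theorem}\label{thm:sharp}
Let $(E,A,B)$ be any system with $d\ge1$ and $r\ge1$. Let $\cA_0$ be the matrix $\cA$ for the weight zero, for which \eqref{eq:lure} has the solution $X=0$. Then $\dim\Delta\cV<\dim F\cV$, and there is a Hermitian weight $M$ over $\K$ such that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
 \item $\Phi=0$, and $\cA=U^*\cA_0U$ for a matrix of the form $U=\left[\begin{smallmatrix}I_l&\ast\\0&I_{n+m}\end{smallmatrix}\right]$;
 \item some subspace with projection $\cV$ satisfies (i), (ii) and (iv) of Definition~\ref{def:adm};
 \item $\cM(X)$ is positive semi-definite on $\cV$ for no $X=X^*$. In particular, \eqref{eq:lure} has no solution.
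\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:hautus}, the space $\ker\Delta^*\cap(F\cV)^\perp$ has dimension at most $p<p+d$. So there is a $w\in\ker\Delta^*$ that is not orthogonal to $F\cV$. Since $\Delta\cV\subseteq F\cV\cap w^\perp$, the first claim follows. Put $c=F^*w=G^*w$. Then $c^*v_j$ is constant along every trajectory, and there is a trajectory $(b_j)$ with $c^*b_j=1$.

Since $r\ge1$, there is a nonzero polynomial vector $a(z)=\sum_{j=1}^Ja_jz^{J-j}$ over $\K$ with $(zF-G)a(z)=0$. After dividing by a power of $z-1$ we may assume that $e:=a(1)\ne0$. With $a_j=0$ for $j=0$ and $j>J$, the sequence $(a_j)$ is a trajectory. Hence $c^*a_j=0$ for all $j$. Set
\[
 M=ec^*+ce^*,\qquad U=\begin{bmatrix}I_l&we^*\\0&I_{n+m}\end{bmatrix}.
\]
Multiplication gives $U^*\cA_0U=\cA$. From $w^*(zF-G)=(z-1)c^*$ we get $c^*N(z)=0$, and so $\Phi=0$. This proves (a). By \eqref{eq:YX}, the space $(F\cV)^\perp\times\cV$ is admissible for $\cA_0$. Its image under $U^{-1}$ has the properties in (b).

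For (c), let $X=X^*$, $s\in\R$ and $v_j=b_j+sa_j\in\cV$. The terms containing $X$ telescope, and
\[
 \sum_{j=0}^Jv_j^*\cM(X)v_j=2s\|e\|^2+2\operatorname{Re}\sum_{j=0}^Je^*b_j+b_{J+1}^*F^*XFb_{J+1}-b_0^*F^*XFb_0 .
\]
The right-hand side tends to $-\infty$ as $s\to-\infty$.
\end{proof}

This answers the question from \cite{BV} for every regular system with $m\ge1$ that is not controllable at one. Conditions (B1) and (B3) then contradict each other, so the criterion rejects the solvable equation with weight zero. If (B1) is deleted, it accepts the unsolvable equation of Theorem~\ref{thm:sharp}.

\begin{example}
Neither of the two conditions on the equilibria can be removed from Theorem~\ref{thm:main}(c).
\begin{enumerate}[label=(\alph*),itemsep=0pt]
 \item Let $E=A=R=1$, $B=S=0$ and $Q\ne0$. Then $\Phi=1$, $q=1$ and $\cN=\K^2$, and $\{0\}\times\K^2$ is admissible. But $\cM(X)=\operatorname{diag}(Q,1)$ for all $X$, so there is no solution. For $Q<0$ semi-definiteness on $\cN$ fails. For $Q>0$ only the rank bound fails.
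 \item Let $E=I_2$, $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $B=0\in\K^{2\times1}$. In the proof of Theorem~\ref{thm:sharp} we can take $c=(0,1,0)$ and $e=(0,0,1)$. The resulting form $M$ vanishes on $\cN=c^\perp$. So every requirement of Theorem~\ref{thm:main}(c) except (iii) is met, and there is no solution.
\end{enumerate}
\end{example}

\section{Application to the Zeros of Solutions}\label{sec:zeros}

In this section $E=I_n$, so that $\cV=\K^{n+m}$. Every Lur'e equation can be brought into this form by choosing bases of $\cV$ and $F\cV$ in which $F:\cV\to F\cV$ becomes $\begin{bmatrix}I&0\end{bmatrix}$. As in \cite{BV}, we attach to a solution the pencil
\[
 \cG(z)=\begin{bmatrix}zI_n-A&-B\\(z-1)K&(z-1)L\end{bmatrix}.
\]
Its finite eigenvalues other than one are the invariant zeros of $(A,B,K,L)$ other than one. If $L$ is invertible, their Jordan structure is that of the closed-loop matrix $A-BL^{-1}K$.

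For $\lambda\in\C$ and $k\ge1$ let
\[
 \cK_k(\lambda)=\{y(\lambda): y \text{ a polynomial vector with } P(z)y(z)=O((z-\lambda)^k)\}
\]
be the space of vectors that start a chain of length $k$. Define $\cK_k(\infty)$ in the same way from the reversed pencil $\cA^*-z\cA$ at $z=0$. Put $\lambda^\sharp=1/\bar\lambda$ and
\[
 \nu_k(\lambda)=\dim\cK_k(\lambda)-(m-q),\qquad
 \alpha_k(\lambda)=\dim\big(\cK_k(\lambda)\cap(\C^n\times\{0\})\big).
\]
These numbers are obtained from the data by rank computations. The number $\nu_k(\lambda)$ counts the Jordan blocks of $P$ at $\lambda$ of size at least $k$. Moreover, $\alpha_1(\lambda^\sharp)=n-\rk\begin{bmatrix}\lambda I_n-A&B\end{bmatrix}$ for $\lambda\in\C$, and $\alpha_1(0)=0$.

We first solve the underlying problem for a single nilpotent map.

\begin{lemma}\label{lem:nil}
Let $t$ be nilpotent on a finite-dimensional $\K$-space $\cH$, and let $\cU\subseteq\ker t$ and $\cW\supseteq\im t$ be subspaces. Put
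\[
 \nu_k=\dim(\ker t\cap\im t^{k-1}),\quad \alpha_k=\dim(\cU\cap\im t^{k-1}),\quad \beta_k=\codim(\cW+\ker t^{k-1}).
\]
Let $\gamma_1\ge\gamma_2\ge\dots\ge0$ be integers. There is a $t$-invariant subspace $\cL$ with $\cL\cap\cU=0$ and $\cL+\cW=\cH$, on which $t$ has $\gamma_k$ Jordan blocks of size at least $k$ for every $k$, if and only if $\beta_k\le\gamma_k\le\nu_k-\alpha_k$ for all $k$.
\end{lemma}
\begin{proof}
Let $\cL$ be such a subspace. The space $\ker t\cap t^{k-1}\cL$ has dimension $\gamma_k$, lies in $\ker t\cap\im t^{k-1}$, and meets $\cU$ trivially. This gives the upper bound. The space $\cL/(t\cL+\cL\cap\ker t^{k-1})$ has dimension $\gamma_k$ and maps onto $\cH/(\cW+\ker t^{k-1})$. This gives the lower bound.

Conversely, assume the inequalities. Put $g=\gamma_1$ and let $s_1\ge\dots\ge s_g\ge1$ be such that $\gamma_k=\#\{i:s_i\ge k\}$. Then $\gamma_{s_i+1}<i\le\gamma_{s_i}$. On the vector space of all tuples $(x_1,\dots,x_g)$ with $x_i\in\ker t^{s_i}$, consider the two Zariski-open conditions
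\begin{enumerate}[label=(\arabic*),itemsep=0pt]
 \item the vectors $t^{s_i-1}x_i$ are linearly independent modulo $\cU$;
 \item the vectors $x_i$ span $\cH$ modulo $\cW$.
\end{enumerate}
The vector $t^{s_i-1}x_i$ ranges over $\ker t\cap\im t^{s_i-1}$. Modulo $\cU$ this space has dimension $\nu_{s_i}-\alpha_{s_i}\ge i$. So (1) can be met by choosing $x_1,x_2,\dots$ in turn.

The images of the spaces $\ker t^k$ in $\cH/\cW$ increase with $k$ and have codimension $\beta_{k+1}$. Choose a basis $e_1,\dots,e_{\beta_1}$ of $\cH/\cW$ such that $e_i$ lies in the image of $\ker t^k$ whenever $i>\beta_{k+1}$. Since $\beta_1\le g$ and $\beta_{s_i+1}\le\gamma_{s_i+1}<i$, each $e_i$ has a representative $x_i\in\ker t^{s_i}$. So (2) can be met as well.

Two nonempty Zariski-open subsets of a real or complex vector space intersect. Take a tuple with (1) and (2), and let $\cL$ be the span of all $t^jx_i$. By (1), the chains generated by the $x_i$ form a Jordan basis of $\cL$ with lengths $s_i$, and $\cL\cap\ker t$ meets $\cU$ trivially. Hence $\cL\cap\cU=0$. By (2), $\cL+\cW=\cH$.
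\end{proof}

\begin{theorem}\label{thm:zeros}
Let $E=I_n$ and suppose that \eqref{eq:lure} is solvable. Let $\Gamma\subseteq\C\cup\{\infty\}$ satisfy $\Gamma\cap\Gamma^\sharp=\emptyset$, and for $\lambda\in\Gamma$ let $\gamma_1(\lambda)\ge\gamma_2(\lambda)\ge\dots\ge0$ be integers. If $\K=\R$, assume that $\Gamma$ is closed under conjugation and that $\gamma_k(\bar\lambda)=\gamma_k(\lambda)$. The following statements are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
 \item There is a solution over $\K$ whose pencil $\cG$ has exactly $\gamma_k(\lambda)$ Jordan blocks of size at least $k$ at $\lambda$, for all $\lambda\in\Gamma$ and $k\ge1$.
 \item For all $\lambda\in\Gamma$ and $k\ge1$,
 \begin{equation}\label{eq:bounds}
  \alpha_k(\lambda^\sharp)\le\gamma_k(\lambda)\le\nu_k(\lambda)-\alpha_k(\lambda).
 \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation of Theorem~\ref{thm:vd} for the pencil $P$ and fix a generic $\zeta$. Note that $\Gamma$ does not meet the unit circle.

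\emph{Step 1: duality.} If $\cS$ is reducing for $P$, then so is $(H\cS)^\perp=(\cA\cS+\cA^*\cS)^\perp$. Indeed, this space has dimension $\codim\cS+\kappa$, and its image lies in $\cS^\perp$. This operation is an inclusion-reversing involution on the reducing subspaces, so it exchanges $\cR_-$ and $\cR_+$. Consequently $\cA$ and $\cA^*$ induce forms on $\cH$ which represent the regular part of $P$, and the form induced by $H$ is nondegenerate. Define $T$ on $\cH$ by $y'^*HTy=\mathrm i\,y'^*\Omega y$. As $\mathrm i\Omega$ is Hermitian, $T$ is $H$-selfadjoint. The identity
\[
 P(z)=(z-1)H+\frac{\zeta-z}{\zeta-1}\,\Omega
\]
shows that $\cH_\lambda$ is the root subspace of $T$ for the eigenvalue
\[
 \varphi(\lambda)=\mathrm i(\zeta-1)\frac{\lambda-1}{\lambda-\zeta},\qquad\text{where }\varphi(\lambda^\sharp)=\overline{\varphi(\lambda)} .
\]
Since $\varphi$ is a M\"obius map, $T-\varphi(\lambda)$ and $t$ have the same invariant subspaces in $\cH_\lambda$, and their powers have the same kernels and images.

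By selfadjointness, $\cH_\lambda$ and $\cH_{\lambda'}$ are orthogonal for $H$ and for $\Omega$ unless $\lambda'=\lambda^\sharp$, and $H$ pairs $\cH_\lambda$ nondegenerately with $\cH_{\lambda^\sharp}$. For $\cL\subseteq\cH_\lambda$, let $\cL^\circ\subseteq\cH_{\lambda^\sharp}$ be its annihilator under this pairing. Then $(\ker t^j)^\circ=\im t^j$, and $\cL^\circ$ is invariant if $\cL$ is. For $\lambda\ne1$ the map $T$ is invertible on $\cH_\lambda$. In that case an invariant subspace has the same annihilator with respect to $\Omega$ as with respect to $H$.

\emph{Step 2: components of admissible subspaces.} Put $\cU(\lambda)=\cK_1(\lambda)\cap(\C^n\times\{0\})$. For $\lambda\in\C$, the equation $w^*(\lambda F-G)=0$ means $(w,0)\in\cU(\lambda^\sharp)$, and $\cU(0)=0$. Thus (iv) says that $\cY\cap\cU(\lambda)=0$ for all $\lambda\in\C\cup\{\infty\}$.

By Theorem~\ref{thm:main} an admissible subspace exists, and it contains $\cR_-$. Hence $\cR_-\cap\cU(\lambda)=0$. The Kronecker form shows that $\cK_1(\lambda)\subseteq\cR_+$, that its image in $\cH$ is $\ker t\subseteq\cH_\lambda$, and that a vector of $\cK_1(\lambda)$ lies in $\cK_k(\lambda)$ exactly when its class lies in $\im t^{k-1}$. So $\cU(\lambda)$ maps isomorphically onto a subspace $\cU_\lambda\subseteq\ker t$ of $\cH_\lambda$. A reducing subspace satisfies (iv) if and only if $\cL_\lambda\cap\cU_\lambda=0$ for all $\lambda$. With $\cW_\lambda=(\cU_{\lambda^\sharp})^\circ\supseteq\im t$ we have, in $\cH_\lambda$,
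\begin{equation}\label{eq:numbers}
\begin{gathered}
 \dim(\ker t\cap\im t^{k-1})=\nu_k(\lambda),\qquad \dim(\cU_\lambda\cap\im t^{k-1})=\alpha_k(\lambda),\\
 \codim(\cW_\lambda+\ker t^{k-1})=\alpha_k(\lambda^\sharp).
\end{gathered}
\end{equation}

Let $\cY$ be admissible and $|\lambda|\ne1$. Neutrality gives $\cL_{\lambda^\sharp}\subseteq\cL_\lambda^\circ$. Conversely, a representative of an element of $\cL_\lambda^\circ$ is orthogonal to $\Omega\cY$, so it lies in $\cY+\ker\Omega$ by Lemma~\ref{lem:h}(a). As $\ker\Omega=\cK_1(1)$ maps into $\cH_1$, we obtain $\cL_{\lambda^\sharp}=\cL_\lambda^\circ$. Given this equality, condition (iv) at the pair $\lambda,\lambda^\sharp$ is equivalent to
\begin{equation}\label{eq:trans}
 \cL_\lambda\cap\cU_\lambda=0,\qquad \cL_\lambda+\cW_\lambda=\cH_\lambda .
\end{equation}

\emph{Step 3: necessity.} For a solution $(X,\Lambda)$ we have the identity
\[
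 P(z)\begin{bmatrix}X\Delta\\I_{n+m}\end{bmatrix}=Z\,\cG(z),\qquad
 Z=\begin{bmatrix}I_n&0\\-\Delta^*X&\Lambda^*\end{bmatrix},
\]
which appears in \cite{BV} and follows from \eqref{eq:id}. The image of the reducing subspace $\cY_X$ has dimension $n+q$ and lies in $\im Z$, so $Z$ is a basis matrix of it. Thus $\cG$ represents the restriction of $P$ to $\cY_X$. It has normal rank $n+q$, and its Jordan blocks at $\lambda$ have the same sizes as those of $t$ on the component $\cL_\lambda$ of $\cY_X$. Now \eqref{eq:numbers}, \eqref{eq:trans} and Lemma~\ref{lem:nil} give \eqref{eq:bounds}.

\emph{Step 4: sufficiency.} Assume \eqref{eq:bounds} and start from any admissible subspace. For each $\lambda\in\Gamma$, use Lemma~\ref{lem:nil} to replace $\cL_\lambda$ by an invariant subspace which has the prescribed Jordan structure and satisfies \eqref{eq:trans}. Replace $\cL_{\lambda^\sharp}$ by the annihilator of the new $\cL_\lambda$, and keep all other components. The resulting reducing subspace $\cY$ has the same dimension as before and is $\Omega$-neutral by Step~1. It satisfies (iii) because $\cL_1$ is unchanged, and (iv) by \eqref{eq:trans}.

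If $\K=\R$, conjugation maps $\cH_\lambda$, $\cU_\lambda$ and $\cW_\lambda$ to the corresponding spaces at $\bar\lambda$ and commutes with $t$. Here we use that annihilators can be computed with the real matrix $\Omega$. We apply Lemma~\ref{lem:nil} over $\R$ for $\lambda\in\R\cup\{\infty\}$ and choose conjugate subspaces at conjugate points. Then $\cY$ is real.

So $\cY$ is admissible. Theorem~\ref{thm:main} provides a solution with \eqref{eq:recover}, where $\cS=\K^{n+m}$. This gives $\cY_X+\ker\Omega=\cY+\ker\Omega$. Hence $\cY_X$ and $\cY$ have the same components at all $\lambda\ne1$, and (a) follows from Step~3.
\end{proof}

\begin{corollary}\label{cor:zeros}
Let $E=I_n$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
 \item Suppose that \eqref{eq:lure} is solvable, and let $\Gamma$ be as in Theorem~\ref{thm:zeros}. There is a solution for which $\cG$ has no eigenvalue in $\Gamma$ if and only if $\rk\begin{bmatrix}\lambda I_n-A&B\end{bmatrix}=n$ for all finite $\lambda\in\Gamma$.
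 \item Put $R_X=R+B^*XB$ and $S_X=S+A^*XB$. The Lur'e equation is solvable over $\K$ if and only if some $X=X^*\in\K^{n\times n}$ satisfies the generalized Riccati equation
 \begin{equation}\label{eq:dare}
  A^*XA-X+Q-S_XR_X^+S_X^*=0,\qquad \ker R_X\subseteq\ker S_X,\qquad R_X\succeq0 .
 \end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take all $\gamma_k(\lambda)=0$. The upper bounds in \eqref{eq:bounds} are nonnegative by \eqref{eq:numbers}. The lower bounds vanish if and only if $\alpha_1(\lambda^\sharp)=0$.

For (b), let \eqref{eq:lure} be solvable and apply (a) with $\Gamma=\{\infty\}$. We obtain a solution for which the leading coefficient $\left[\begin{smallmatrix}I_n&0\\K&L\end{smallmatrix}\right]$ of $\cG$ has rank $n+q$, so $\rk L=q$. Then $R_X=L^*L$, $S_X=K^*L$ and $S_XR_X^+S_X^*=K^*K$, which gives \eqref{eq:dare}. The converse is known, cf.\ \cite{SS,FN}. Namely, \eqref{eq:dare} yields $\cM(X)=\Lambda^*\Lambda$ with $L$ of full row rank. On the unit circle $\Phi=(\Lambda N)^*(\Lambda N)$, where $\Lambda N(z)=K(zI_n-A)^{-1}B+L$ has full normal row rank. So $\Lambda$ has $q$ rows.
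\end{proof}

An individual solution of \eqref{eq:lure} need not satisfy \eqref{eq:dare}. For $A=S=R=0$ and $B=Q=1$, the solution $X=0$ does not. Part (b) says that the two equations are nevertheless solvable for the same data, whatever the uncontrollable modes are.

\section{Conclusions and Outlook}

The palindromic pencil characterizes solvability of the Lur'e equation for every implicit difference equation, once the equilibria are taken into account. They must lie in the deflating subspace, and the cost must be positive semi-definite of rank at most $q$ on them. Neither condition can be omitted in general, and both are redundant under controllability at one. Regularity and I-controllability are not needed, and an eigenvector test takes the place of the system space.

For explicit systems with a solvable Lur'e equation, the inequalities \eqref{eq:bounds} describe all Jordan structures that can be prescribed at one point of each pair $\{\lambda,1/\bar\lambda\}$ off the unit circle. We have not determined the possible structures on the unit circle, nor those that can be prescribed at both points of a pair simultaneously.

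\end{document}
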